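# Optimal Neural Approximations for High-Dimensional Geometric Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a neural network with a coreset algorithm lets it approximate geometric extent measures with a number of parameters that is independent of the number of input points. The construction based on $\varepsilon$-kernels is exponentially large in the dimension $d$, and it leaves open whether an unaligned network could do better. We determine what networks of subexponential width can achieve. For the minimum enclosing ball, the optimal approximation ratio with $L$ rounds of global pooling is exactly
$$\kappa_L=\sec^L\!\Big(\frac{\pi}{2L}\Big)=1+\frac{\pi^2}{8L}+O(L^{-2}).$$
For the diameter it is exactly $\sqrt{2L/(L-1)}$. A polynomial-size ReLU Sumformer aligned with a farthest-point iteration attains these ratios up to an arbitrarily small additive error. Beating them by any constant requires width $2^{\Omega(d)}$, even with arbitrary continuous features, infinite precision, and any mixture of sum, max and attention pooling.

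The lower bounds come from a general theorem, which also gives a converse to algorithmic alignment. There is one task-independent processor of depth $L$, which extracts a subset of bounded size, with the following property. Whenever some depth-$L$ network of subexponential width approximates an orthogonally invariant Lipschitz function of point sets, this subset is a coreset for that function on all inputs of subexponential size.

## 1 Introduction

A neural solver for an optimization problem should work on inputs much larger than those seen in training. This calls for *bounded model complexity*: the number of parameters must not grow with the input size. A common route to such models is *algorithmic alignment* [24], in which the architecture imitates a classical algorithm.

Chen, Ciolli, Sidiropoulos and Wang [8] carried out this program for *extent measures* of point sets, with the minimum enclosing ball as their motivating example. Their Sumformer extracts a relaxed $\varepsilon$-kernel, and this module can be frozen and reused across tasks. The kernel has size of order $\varepsilon^{-(d-1)}$ and requires fat inputs, and they list both dependences as limitations.

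Results of this kind show that alignment is sufficient. They do not say whether it is the best use of a network. A wide Sumformer can pool an enormous number of learned statistics in each block, and these might reveal much more than a few steps of a classical algorithm. We show that in high dimension they do not.

**New work.** We measure a network by its *depth* $L$, the number of rounds of global pooling, and its *width* $m$, the number of pooled channels per round. Our contributions are as follows.

**Neural approximations of polynomial size.** We give step sizes for the farthest-point iteration under which $L$ rounds approximate the minimum enclosing ball within the factor $\kappa_L$. The iteration still works when farthest points are replaced by convex combinations of nearly farthest points. It is therefore implemented by an $L$-block ReLU Sumformer whose size is polynomial in $d$ and independent of the input size. No fatness is needed (Section 3).

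**Exact optimality at every depth.** No pooling network of depth $L$ and width $2^{o(d)}$ improves on this ratio by a constant. So for networks of subexponential width, the least depth that achieves ratio $1+\varepsilon$ is $(\pi^2/8+o(1))/\varepsilon$. We also find the exact ratio for the diameter, and show that the minimum enclosing ellipsoid admits no constant ratio at any constant depth (Section 4).

Table 1: Optimal approximation ratios for networks of width $2^{o(d)}$.

| Depth | 2 | 3 | 4 | 6 | 10 | $L$ |
|---|---|---|---|---|---|---|
| Enclosing ball | 2 | 1.540 | 1.373 | 1.231 | 1.132 | $\sec^L(\pi/2L)$ |
| Diameter | 2 | 1.732 | 1.633 | 1.549 | 1.491 | $\sqrt{2L/(L-1)}$ |
| Enclosing ellipsoid | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

**A universal frozen processor.** We construct one coreset extractor of depth $L$ whose width is independent of $d$. Followed by a task-dependent decoder, it matches the worst-case accuracy of every depth-$L$ network of subexponential width, up to an arbitrarily small loss. This holds for all orthogonally invariant Lipschitz tasks at once, on all inputs of subexponential size (Section 5).

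**Related work.** DeepSets [25], PointNet [21] and Sumformers [3] are standard models for point sets. The latent-dimension lower bounds of [22, 23, 26] concern a single pooling step. For stacked pooling, Bhattacharyya [7] uses communication complexity to prove parameter lower bounds when sums are noisy. Our lower bounds allow many rounds and exact real arithmetic.

The $\varepsilon$-kernel framework is due to [1]. The farthest-point iteration is due to Bădoiu and Clarkson [5], and its Frank–Wolfe variants are known to reach ratio $1+O(1/L)$ [9]. Accelerated methods need only about $\varepsilon^{-1/2}$ iterations, but with a factor that grows with the number of points [4]. For the diameter, the ratios $\sqrt3$ and $\sqrt2+\varepsilon$ are classical [12, 15]. We have not found our step sizes or the constant $\kappa_L$ in earlier work. The idea of tuning step sizes to match a worst-case instance exactly comes from smooth convex optimization [10, 11].

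Extent problems in high dimension have also been studied in streams [2]. One streaming pass achieves ratio $2/\sqrt e+\varepsilon\approx1.213$ for the enclosing ball, and this is optimal [14]. Table 1 shows that six pooling rounds do worse than one pass, so our bounds cannot be derived from lower bounds for insertion-only streams.

The closest earlier results are the one-round lower bounds for linear sketches of the diameter in [17] and, for Euclidean space, by Padaki, Singal and Waingarten [20]; see also [13]. The proof in [20] hides a far point behind a small ball, by showing that the feature vector of the point lies in the span of those of the ball. Our Lemma A.1 is a quantitative variant of that statement. Its proof uses a rank argument of the kind known for Kleitman's diameter theorem [16, 18]. We also use three familiar ideas: revealing a random rotation gradually, as in parallel optimization [19]; maximum-volume bases; and the fact that sums of curves have nonempty interior [6].

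## 2 Preliminaries

An input is a finite nonempty sequence $P$ of points, with repetitions allowed. Approximation guarantees refer to inputs in the Euclidean unit ball $\mathbb B^d$. We write $B(x,r)$ for a closed ball.

**Sumformers.** A Sumformer block [3] maps tokens $x_1,\dots,x_n$ to the tokens $\psi(x_i,Z)$, where $Z=\sum_j\phi(x_j)$. In a *ReLU Sumformer*, $\phi$ and $\psi$ are ReLU networks. Our lower bounds hold in a much stronger model.

**Definition 2.1** (Pooling network). *A pooling network of depth $L$ and width $m$ computes a* transcript *$z_1,\dots,z_L$ from its input $P$. In round $t$, the values $z_1,\dots,z_{t-1}$ determine two continuous maps $\phi_t,\chi_t:\mathbb R^d\to\mathbb R^m$. The value $z_t$ consists of*

- *the sum $\sum_{p\in P}\phi_t(p)$, and*
- *for each* head *$j\in[m]$, the point of $P$ that maximizes $\chi_{t,j}$, with ties broken lexicographically.*

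*The output is a function of the transcript. This function and the dependence of $\phi_t,\chi_t$ on earlier rounds are arbitrary, and both may depend on the input size.*

After $t$ Sumformer blocks, the token of a point is a function of that point and of the first $t$ pooled vectors. So each block is one round. The same holds for a layer of mean pooling, max pooling, or soft or hard attention from a set of shared queries. The Sumformer version of the encode-process-decode model of [8], with $b$ blocks, has depth $b+1$: its column softmax is a ratio of sums, and its decoder sees only pooled values. Self-attention between all pairs of tokens is not covered.

**Extent measures.** We write $\operatorname{rad}(P)$ for the radius of the minimum enclosing ball and $\operatorname{diam}(P)$ for the diameter. We write $\operatorname{ell}(P)$ for the radius of the ball with the same volume as the minimum enclosing ellipsoid. A network $\mathcal N$ approximates $\mu$ *with ratio $A$* on $P$ if $\mu(P)\le\mathcal N(P)\le A\mu(P)$. Throughout, $L\ge2$ and
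$$\theta=\frac{\pi}{2L},\qquad \kappa_L=\cos^{-L}\theta,\qquad \beta_L=\sqrt{\frac{2L}{L-1}}.$$
Both $\kappa_L$ and $\beta_L$ are at most $2$.

**Motivating example.** In three rounds a network can find a point $p_1$, the point $p_2$ farthest from $p_1$, and a point $p_3$ far from the line $p_1p_2$. Let $p_4$ be the reflection of $p_3$ in this line. Distances to $p_1$ and $p_2$ do not distinguish $p_3$ from $p_4$. We will show that a network of subexponential width then cannot tell whether $p_4$ is present. Suppose that $|p_1-p_2|=|p_1-p_3|=1$ and the angle at $p_1$ is $\omega$. Without $p_4$ the radius is at most $1/(2\cos(\omega/2))$, and with $p_4$ it is at least $\sin\omega$. The largest value of the quotient is $8/(3\sqrt3)=\kappa_3$.

## 3 Neural approximations of polynomial size

### 3.1 A relaxed farthest-point iteration

Sum pooling does not naturally select an extreme point. Following the relaxation in [8], we allow a convex combination of nearly extreme points.

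---

**Algorithm 1** Relaxed farthest-point iteration

**Require:** $P$; step sizes $\gamma_1=1$ and $\gamma_2,\dots,\gamma_{L-1}\in(0,1)$; slack $\xi\ge0$

1. $c_0\leftarrow0$, and $\nu_1\leftarrow$ any probability distribution on $P$
2. **for** $k=1,\dots,L-1$ **do**
   - $c_k\leftarrow(1-\gamma_k)c_{k-1}+\gamma_k\operatorname{mean}(\nu_k)$
   - $F_k\leftarrow\max_{p\in P}|p-c_k|^2$
   - $\nu_{k+1}\leftarrow$ any distribution on $\{p\in P:|p-c_k|^2\ge F_k-\xi\}$
3. **return** the ball $B(c_{L-1},\sqrt{F_{L-1}})$

---

**Theorem 3.1.** *Every run of Algorithm 1 satisfies the following.*

*(a) If $\gamma_k=\tan\theta\cot k\theta$, then $\operatorname{rad}(P)^2\le F_{L-1}\le\kappa_L^2\operatorname{rad}(P)^2+5L\xi$.*

*(b) If $\gamma_k=1/k$, then $\operatorname{diam}(P)^2\le4F_{L-1}\le\beta_L^2(\operatorname{diam}(P)^2+\xi)$.*

The step sizes in (b) are those of [5]. With $\xi=0$, Algorithm 1 is a pooling network of depth $L$ with one head per round. It achieves the ratios $\kappa_L$ and $\beta_L$ on all inputs.

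### 3.2 An aligned Sumformer architecture

Up to an additive error, sums and ReLU units suffice.

**Theorem 3.2.** *For all $d$, $L$ and $\delta\in(0,1)$ there is a ReLU Sumformer $\mathcal S$ with $L$ blocks and $\operatorname{poly}(d,L,1/\delta)$ parameters with the following property. On every input $P\subset\mathbb B^d$, of any size, all output tokens equal a number $\mathcal S(P)$ with*
$$\operatorname{rad}(P)\le\mathcal S(P)\le\kappa_L\operatorname{rad}(P)+\delta.$$
*The same holds for $\operatorname{diam}$, with $\beta_L$ in place of $\kappa_L$.*

Both proofs are in Appendix A.1.

## 4 Limits of neural approximations

### 4.1 Profile chains

Let $U$ be a linear subspace. The *profile* of a point $p$ over $U$ is $\tau_U(p)=(\pi_Up,\operatorname{dist}(p,U))$, where $\pi_U$ is the orthogonal projection. Let $G_U$ be the group of orthogonal maps that fix $U$ pointwise, and put
$$d_U(p,q)=|\tau_U(p)-\tau_U(q)|=\min_{h\in G_U}|hp-q|.$$
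This is a pseudometric, and it does not decrease when $U$ is enlarged.

**Definition 4.1** (Profile chain). *Let $Q_1\subseteq\dots\subseteq Q_L\subseteq P$, and put $U_0=\{0\}$ and $U_t=\operatorname{span}Q_t$. These sets form an $\eta$-profile chain for $P$ if, for all $t\in[L]$ and $p\in P$, some $q\in Q_t$ has $d_{U_{t-1}}(p,q)\le\eta$.*

Thus $Q_t$ contains a representative of everything that can be seen from $Q_{t-1}$. Our main technical result says that, in the worst case, a network learns nothing about $P$ beyond the chain.

**Theorem 4.2.** *Let $0<\eta\le1$, and let $Q_1,\dots,Q_L$ be an $\eta$-profile chain for a set $P\subset\mathbb B^d$ of $N$ points. Put*
$$\ell=\lceil32\eta^{-4}\ln(7mLN^2)\rceil,\qquad K=16\cdot4^\ell L^2Nm,$$
*and suppose that $d\ge\dim U_L+\ell+1$. For every pooling network of depth $L$ and width $m$ there are $g\in O(d)$ and inputs $X_R$, one for each set $R$ with $Q_L\subseteq R\subseteq P$, such that:*

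1. *$gR\subseteq X_R\subseteq gR+3L\eta\,\mathbb B^d$;*
2. *all $X_R$ have the same size, which is at most $K^{L+1}$;*
3. *all $X_R$ have exactly the same transcript.*

The proof, in Appendix A.2, surrounds each point of $Q_t$ by a small ball. After a random rotation about $U_{t-1}$, the features of round $t$ at any point of $P$ are controlled by their values on the ball around its representative. The effect of adding the point can then be cancelled by moving other points inside these balls. Those moves affect the other rounds too. We arrange the dependences in triangular form and solve for all rounds at once with Brouwer's theorem.

### 4.2 Optimal approximation ratios

The worst-case runs of Algorithm 1 turn out to be profile chains. This gives matching lower bounds.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for $0<\delta<1$. Suppose that $d\ge C(L/\delta)^8\log(mL)$. Then every pooling network of depth $L$ and width $m$ fails to approximate $\operatorname{rad}$ with ratio $\kappa_L-\delta$ on some input $X\subset\mathbb B^d$ with*
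$$|X|\le(mL)^{CL(L/\delta)^8}\qquad\text{and}\qquad\operatorname{rad}(X)\ge\frac{\delta}{96L}.$$
*The same holds for $\operatorname{diam}$ and the ratio $\beta_L-\delta$.*

For fixed $L$ and $\delta$, beating these ratios on all inputs of at most $n$ points therefore requires width $\min\{2^d,n\}^{\Omega(1)}$. The hard inputs have radius bounded away from zero, and on such inputs the additive error of Theorem 3.2 is also a small multiplicative error. So the two theorems match for ReLU Sumformers.

As an example, the extent-measure experiments of [8] use three blocks, which gives depth four. In high dimension, no subexponential widening of that Sumformer model guarantees a fixed ratio below $\kappa_4\approx1.373$.

The enclosing ellipsoid, another task studied in [8], is much harder.

**Corollary 4.4.** *There is an absolute constant $C$ such that, if $A\ge1$, $d\ge2$ and $d\ge C(A^2L)^4\log(md)$, then no pooling network of depth $L$ and width $m$ approximates $\operatorname{ell}$ with ratio $A$ on all inputs. In particular, polynomial width and a constant ratio require depth $\Omega((d/\log d)^{1/4})$.*

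## 5 A universal processor

A profile chain can itself be computed in $L$ rounds.

---

**Algorithm 2** Profile processor

**Require:** $P\subset\mathbb B^d$; accuracy $\eta$

1. $Q_0\leftarrow\emptyset$
2. **for** $t=1,\dots,L$ **do**
   - $U\leftarrow\operatorname{span}Q_{t-1}$
   - $\Omega\leftarrow$ an $(\eta/2)$-net of the unit ball of $U\times\mathbb R$, of size at most $(1+4/\eta)^{\dim U+1}$
   - for each $y\in\Omega$, select a point $q_y\in P$ that minimizes $|\tau_U(q_y)-y|$
   - $Q_t\leftarrow Q_{t-1}\cup\{q_y:y\in\Omega\}$
3. **return** $Q_1,\dots,Q_L$

---

Each selection uses one head. The width and $|Q_L|$ are bounded in terms of $L$ and $\eta$ alone.

Call a real function $f$ on the finite nonempty subsets of $\mathbb B^d$ a *geometric task* if it is $O(d)$-invariant and 1-Lipschitz in the Hausdorff distance. It need not be monotone, and it need not be determined by the convex hull.

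**Theorem 5.1.** *Fix $L$ and $\delta\in(0,1)$, and run Algorithm 2 with $\eta=\delta/(12L)$. There are $c>0$ and $d_0$, depending only on $L$ and $\delta$, such that the following holds for $d\ge d_0$. Let $f$ be a geometric task that some pooling network of depth $L$ and width at most $2^{cd}$ approximates within additive error $\varepsilon$ on all inputs. Then there is a decoder $\operatorname{Dec}_f$ such that every $P\subset\mathbb B^d$ with at most $2^{cd}$ points satisfies*
$$|f(P)-\operatorname{Dec}_f(Q_1,\dots,Q_L)|\le\varepsilon+\delta
\qquad\text{and}\qquad
|f(P)-f(Q_L)|\le2\varepsilon+\delta.$$

The proof is in Appendix A.3. The first inequality says that freezing the processor, as proposed in [8], need not cost any accuracy or depth. The second says that an accurate network forces the task to have coresets of bounded size, found by a procedure that knows nothing about the task.

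## 6 Conclusion and Limitations

In high dimension, depth determines the worst-case accuracy of a pooling network on geometric tasks, and networks aligned with coreset algorithms are optimal at each depth.

Our results concern the expressive power of deterministic networks, and say nothing about training or typical inputs. The dimension required in Theorem 4.3 is a large polynomial in $L/\delta$, so the lower bounds do not apply in the plane or in $\mathbb R^3$. The universal processor uses hard selection, our bound on its width is a tower of height $L$, and we do not bound the size of its decoder. Finally, the lower bounds fail for full self-attention: one hard self-attention layer followed by a maximum computes the diameter exactly. We do not know the optimal ratio of a depth-$L$ Transformer for the enclosing ball.

# A Technical Appendices

We write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

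## A.1 Proofs from Section 3

For $0\le k\le L$, let $S_k=\cos^k\theta\,\sin k\theta$ and $T_k=\cos^k\theta\,\cos k\theta$. Then $S_0=T_L=0$, $T_0=1$ and $S_{L-1}=1/\kappa_L$. Since $T_k+iS_k=(e^{i\theta}\cos\theta)^k$, we have
$$T_{k-1}+iS_{k-1}=(1-i\tan\theta)(T_k+iS_k).$$
With $\gamma_k=\tan\theta\cot k\theta$, the imaginary and real parts give
$$S_{k-1}=(1-\gamma_k)S_k,\qquad w_k:=T_{k-1}-T_k=S_k\tan\theta\qquad(1\le k\le L).\tag{1}$$
So $w$ is a probability vector, and $\sum_{j>k}w_j=T_k$.

**Proof of Theorem 3.1.** The lower bounds hold because the returned ball contains $P$.

Let $Y_k\sim\nu_k$ be independent, and put $\lambda_k=1-\gamma_k$ and $f_k=\mathbb E|Y_{k+1}-c_k|^2$. For $k\ge1$ we have $f_k\ge F_k-\xi$. For any $x$,
$$|x-\lambda_kc_{k-1}-\gamma_kY_k|^2=\lambda_k|x-c_{k-1}|^2+\gamma_k|x-Y_k|^2-\lambda_k\gamma_k|Y_k-c_{k-1}|^2.$$
Taking expectations and using Jensen's inequality on the left gives
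$$|x-c_k|^2\le\lambda_k|x-c_{k-1}|^2+\gamma_k\mathbb E|x-Y_k|^2-\lambda_k\gamma_kf_{k-1}.\tag{2}$$
Terms with index $0$ play no role below, because $\lambda_1=0$.

*(a)* Put $e_k(x)=f_k-|x-c_k|^2$. Then $\mathbb E\,e_k(Y_{k+1})=0$, and $e_k(x)\ge-\xi$ for $x\in P$ and $k\ge1$. Inequality (2) reads
$$\gamma_k\mathbb E|x-Y_k|^2\ge f_k-\lambda_k^2f_{k-1}-e_k(x)+\lambda_ke_{k-1}(x).$$
Let $t_k=\tan k\theta$ for $k<L$. Multiply by $w_k/\gamma_k=t_kS_k=S_k^2/T_k$ and use (1):
$$w_k\mathbb E|x-Y_k|^2\ge\frac{S_k^2f_k-S_{k-1}^2f_{k-1}}{T_k}-t_k\big(S_ke_k(x)-S_{k-1}e_{k-1}(x)\big).$$
Fix $2\le j\le L$ and sum over $k<j$. The terms involving $e$ add up to
$$-t_{j-1}S_{j-1}e_{j-1}(x)+\sum_{k=1}^{j-2}(t_{k+1}-t_k)S_ke_k(x).$$
Now average over $x=Y_j$. The first term vanishes. The second is at least $-\xi t_{L-1}\ge-L\xi$, because $t_k$ is increasing, $0\le S_k\le1$ and $t_{L-1}=\cot\theta\le L$.

Multiply by $w_j$ and sum over $j$. Since $\sum_{j>k}w_j=T_k$, the remaining terms telescope:
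$$\sum_{k<j}w_kw_j\,\mathbb E|Y_j-Y_k|^2\ge S_{L-1}^2f_{L-1}-L\xi.$$
The left side is at most the variance of the mixture $\sum_kw_k\nu_k$. This mixture is supported on $P$, so its variance is at most $\operatorname{rad}(P)^2$. Hence $F_{L-1}\le\kappa_L^2(\operatorname{rad}(P)^2+L\xi)+\xi$, and (a) follows from $\kappa_L\le2$.

*(b)* Let $x\in P$. In (2), use $f_{k-1}\ge|x-c_{k-1}|^2-\xi$ and $|x-Y_k|\le\operatorname{diam}(P)$, and multiply by $k^2$. This gives
$$k^2|x-c_k|^2\le(k-1)^2|x-c_{k-1}|^2+k(\operatorname{diam}(P)^2+\xi).$$
Summing over $k\le L-1$ yields $F_{L-1}\le\frac{L}{2(L-1)}(\operatorname{diam}(P)^2+\xi)$. $\square$

**Proof of Theorem 3.2.** Let $\zeta=1/M$, where the integer $M=\operatorname{poly}(d,L,1/\delta)$ is large. By piecewise linear interpolation, ReLU networks of polynomial size approximate squares, products and square roots on bounded intervals to any inverse-polynomial accuracy. Pooled sums are unbounded, so we need two further operations:
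$$\operatorname{mul}(\omega,x)=\zeta\sum_{l=0}^{M-1}\min\{\omega,\operatorname{clip}(Mx-l)\},\qquad
\operatorname{div}(B,A)=\zeta\sum_{l=0}^{M-1}\operatorname{clip}(MB-lA).$$
For $\omega,x\in[0,1]$, the first lies in $[0,\omega]$ and is within $\zeta\omega$ of $\omega x$. The second always lies in $[0,1]$, and is within $\zeta$ of $B/A$ if $A\ge1$ and $0\le B\le A$. Indeed, in each sum the terms before a threshold index take their largest value and the terms after it vanish.

Suppose each token computes a weight $\omega(p)\in[0,1]$. Pool the values $\omega(p)$ and $\operatorname{mul}(\omega(p),(p_i+1)/2)$ for $i\in[d]$, and apply $\operatorname{div}$. If the total weight is at least $1$, this recovers the weighted mean of $P$ within $4\zeta$ per coordinate, whatever the input size.

We now define the network together with an exact run of Algorithm 1. After block $k<L$, the token of $p$ holds $p$ and a common vector within $O(\zeta)$ of $c_k$ in each coordinate. Block 1 uses $\omega\equiv1$, so $\nu_1$ is uniform.

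In block $k+1$, each token computes $u(p)\in[0,4]$ within $O(d\zeta)$ of $|p-c_k|^2$. For $0\le j\le J=4M+2$, it uses the weight
$$\omega_j(p)=\operatorname{clip}(Mu(p)-j+2).$$
Let $A_j=\sum_p\omega_j(p)$ and $a_j=\min\{1,A_j\}$. The $a_j$ are nonincreasing, with $a_1=1$ and $a_J=0$. So the numbers $\alpha_j=a_{j+1}-a_{j+2}$, for $0\le j\le J-2$, form a probability vector.

Suppose $\alpha_j>0$. Then $a_{j+1}>0$ and $a_{j+2}<1$, so $j-1<M\max u<j+1$. It follows that $A_j\ge1$, and that every point with $\omega_j(p)>0$ has $u(p)\ge\max u-3\zeta$. Therefore
$$\nu_{k+1}=\sum_{j:\alpha_j>0}\alpha_j\,\omega_j/A_j$$
is a valid choice in Algorithm 1, with $\xi=O(d\zeta)$.

The network computes the mean of $\nu_{k+1}$ within $O(\zeta)$ per coordinate, by multiplying each approximate weighted mean by $\alpha_j$ to accuracy $\zeta/J$. The next center is a convex combination, so the bound on its error does not grow. Also, $\sum_j\alpha_jj\zeta$ is within $O(d\zeta)$ of $F_k$.

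Block $L$ thus obtains $F_{L-1}$ within $O(d\zeta)$. It outputs an approximate square root, doubled in the case of the diameter, plus $\delta/2$. For large $M$ the claim follows from Theorem 3.1. $\square$

## A.2 Proofs from Section 4

### A.2.1 Hiding a point behind a ball

A head defines a total order on $\mathbb R^d$, first by score and then lexicographically. Every nonempty compact set has a maximum in this order. The *oscillation* of a real function on a set is its supremum minus its infimum there. All the events considered below are Borel.

**Lemma A.1.** *Let $0<\eta\le1$, $r\ge0$ and $d\ge\dim U+\ell+1$. Let $p,q\in\mathbb B^d$ have the same profile over $U$, and let $g$ be uniformly random in a coset $g_0G_U$. Put $\epsilon_0=2e^{-\eta^4\ell/32}$.*

*(a) Let $\psi:\mathbb R^d\to\mathbb R^m$ be continuous. With probability at least $1-(m+1)\epsilon_0$, every linear functional $\Lambda$ for which $\Lambda\psi$ has oscillation at most $1$ on $B(gq,r+\eta)$ satisfies*
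$$|\Lambda(\psi(y)-\psi(gq))|\le4^\ell\qquad\text{for all }y\in B(gp,r).$$

*(b) Let $\preceq$ be the order of a head. With probability at least $1-\epsilon_0$, we have $\max B(gp,r)\preceq\max B(gq,r+\eta)$.*

*Proof.* Let $c=(p+q)/2$ and $v=(p-q)/2$. Then $|v|\le1$, and $v$ is orthogonal to $U$ and to $c$. Choose orthonormal vectors $u_1,\dots,u_\ell$ orthogonal to $U$ and $c$. For $\sigma\in\{\pm1\}^\ell$ put
$$x_\sigma=c+\frac{|v|}{\sqrt\ell}\sum_i\sigma_iu_i.$$
Some element of $G_U$ sends $(p,q)$ to $(x_\sigma,x_{-\sigma})$. So $(gx_\sigma,gx_{-\sigma})$ has the same distribution as $(gp,gq)$. Call $\sigma$ *bad* if the conclusion fails for this pair. It suffices to bound the fraction of bad $\sigma$ for each fixed $g$.

Let $H$ denote Hamming distance, and put $\alpha=\eta^2/4$ and $D=\lfloor(1-\alpha)\ell/2\rfloor$. If $H(\sigma,\sigma')\ge2D+2$, then $H(-\sigma,\sigma')<\alpha\ell$, so $|x_{\sigma'}-x_{-\sigma}|\le2\sqrt\alpha=\eta$. In that case
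$$B(gx_{\sigma'},r)\subseteq B(gx_{-\sigma},r+\eta).\tag{3}$$

Let $\Sigma$ be the set of bad vertices of one parity, so that all distances within $\Sigma$ are even. Define a matrix on $\Sigma\times\Sigma$ by
$$W(\sigma,\sigma')=\prod_{j=1}^D\Big(1-\frac{H(\sigma,\sigma')}{2j}\Big).$$
Its diagonal entries are $1$. An off-diagonal entry vanishes unless $H(\sigma,\sigma')=2i\ge2D+2$, and then its absolute value is $\binom{i-1}{D}\le2^\ell$. Each row is a polynomial of degree at most $D$ in $\sigma'$. By Hoeffding's inequality,
$$\operatorname{rank}W\le\sum_{i\le D}\binom\ell i\le2^\ell e^{-\alpha^2\ell/2}=2^{\ell-1}\epsilon_0.$$

*(a)* For each $\sigma\in\Sigma$, choose a functional $\Lambda_\sigma$ and a point $y_\sigma\in B(gx_\sigma,r)$ that witness the failure. The matrix
$$A(\sigma,\sigma')=\Lambda_\sigma\big(\psi(y_{\sigma'})-\psi(gx_{-\sigma})\big)$$
has rank at most $m+1$, and its diagonal entries exceed $4^\ell$ in absolute value. By (3), $|A|\le1$ at every off-diagonal position where $W\ne0$. So the entrywise product of $A$ and $W$ is strictly diagonally dominant, and hence nonsingular. The rank of an entrywise product is at most the product of the ranks, which gives $|\Sigma|\le(m+1)2^{\ell-1}\epsilon_0$.

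*(b)* Let $y_\sigma=\max B(gx_\sigma,r)$. If two bad vertices had $H(\sigma,\sigma')\ge2D+2$, then (3) would give both $y_{\sigma'}\prec y_\sigma$ and $y_\sigma\prec y_{\sigma'}$. So $W$ is the identity matrix, and $|\Sigma|\le2^{\ell-1}\epsilon_0$.

Adding the two parities proves both parts. $\square$

### A.2.2 Proof of Theorem 4.2

For $1\le t\le L+1$, put $r_t=3(L+1-t)\eta$ and $n_t=K^{L+1-t}$. For $t\in[L]$ and $p\in P$, choose $a_t(p)\in Q_t$ with $d_{U_{t-1}}(p,a_t(p))\le\eta$, taking $a_t(p)=p$ when $p\in Q_t$.

**Slots.** We call the entries of the input sequence *slots*. Each slot has a *label* in $P$. There are two kinds.

- For $s\in[L]$ and $q\in Q_s$, the *cloud* $(s,q)$ is the ball $B(gq,r_s)$, and $s$ is its *level*. It owns $3mLn_s$ slots with label $q$. These always lie in the cloud, and they sit at its center unless they are assigned a role below.
- For each $p\in P$ there is one *free* slot, with label $a_L(p)$. In $X_R$ it sits at $gp$ if $p\in R$, and at $ga_L(p)$ otherwise.

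This already gives property 1. The number of slots is at most $4L^2NmK^L\le K^{L+1}$, which gives property 2. This number does not depend on the network, so we may fix the network's behavior at this input size.

A *$t$-segment* is a pair $e=(y,y')$ of points in a common cloud of level at most $t$. For a function $\psi$, write $\partial\psi(e)=\psi(y')-\psi(y)$.

**Building the transcript.** We proceed in stages $t=1,\dots,L$, none of which depends on $R$. Stage $t$ fixes four things: a continuous function $\psi_t$; the restriction of $g$ to $U_t$; at most $m$ segments $e_{t,i}$ for which the vectors $\partial\psi_t(e_{t,i})$ are linearly independent; and the value $z_t$. At the start of the stage, $z_1,\dots,z_{t-1}$ determine $\phi_t$ and $\chi_t$.

*Step 1: eliminate the earlier segments.* We choose linear maps $A_{t,s}$ so that
$$\psi_t=\phi_t-\sum_{s<t}A_{t,s}\psi_s\quad\text{satisfies}\quad\partial\psi_t(e_{s,i})=0\ \text{ for all }s<t\text{ and all }i.\tag{4}$$
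Do this in the order $s=1,\dots,t-1$. By linear independence, $A_{t,s}$ can be chosen to cancel the differences along the segments $e_{s,i}$. This does not disturb the earlier segments, because $\psi_s$ itself satisfies (4).

*Step 2: extend the rotation.* Let $\mathcal C_{t-1}$ be the coset of orthogonal maps that agree with our choice on $U_{t-1}$, with $\mathcal C_0=O(d)$. Call a pair $(p,q)\in P\times Q_t$ *close* if $d_{U_{t-1}}(p,q)\le2\eta$. Let $\mathcal F_t\subseteq\mathcal C_{t-1}$ be the set of $g$ for which some close pair violates one of the following.

- **(H1)** If $\Lambda\psi_t$ has oscillation at most $1$ on $B(gq,r_t)$, then $|\Lambda(\psi_t(y)-\psi_t(gq))|\le4^\ell+1$ for all $y\in B(gp,r_{t+1})$.
- **(H2)** For each head of round $t$, $\max B(gp,r_{t+1})\preceq\max B(gq,r_t)$.

For a close pair, there is a point $q'$ within $2\eta$ of $q$ that has exactly the profile of $p$. Then $B(gq',r_{t+1}+\eta)\subseteq B(gq,r_t)$, so the conclusions of Lemma A.1 for $(p,q')$ imply (H1) and (H2). The measure of $\mathcal F_t$ in $\mathcal C_{t-1}$ is therefore at most
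$$N^2(2m+1)\epsilon_0\le\frac6{7L}.$$

We maintain the invariant that $\mathcal F_1\cup\dots\cup\mathcal F_t$ has measure at most $6t/(7L)$ in $\mathcal C_t$. By the previous stage and a union bound, this bound holds in $\mathcal C_{t-1}$. By Fubini's theorem, it holds for some choice of the restriction of $g$ to $U_t$. We fix such a choice. It determines all clouds of level at most $t$.

*Step 3: choose segments and markers.* Let $E_t$ be the span of the vectors $\partial\psi_t(e)$ over all $t$-segments $e$. By compactness, we can choose $t$-segments $e_{t,i}$ for which these vectors form a basis of $E_t$ of maximum volume. Let $\|\cdot\|_t$ be the maximum norm of the coordinates in this basis, and let it be infinite outside $E_t$. By Cramer's rule,
$$\|\partial\psi_t(e)\|_t\le1\quad\text{for every }t\text{-segment }e.\tag{5}$$

Assign to each $e_{t,i}$ a *reservoir* of $2n_t$ unused slots, taken from a cloud of level at most $t$ that contains the segment. For each head of round $t$, take its maximum over the union of the clouds of level at most $t$. Place there one unused slot of such a cloud containing that point, and call this slot a *marker*.

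A cloud of level $s$ is used only in stages $t\ge s$. It gives away at most $L(2mn_s+m)\le3mLn_s$ slots, so it never runs out.

*Step 4: fix $z_t$.* Define the target
$$b_t=\sum_{s\le t}\ \sum_{e_{s,i}=(y,y')}n_s\big(\psi_t(y)+\psi_t(y')\big)+\sum\psi_t\big(ga_t(\text{label})\big).$$
The last sum runs over all slots outside the reservoirs of stages $1,\dots,t$. Every term is already determined, because $a_t$ takes values in $U_t$. Let $z_t$ consist of the vector $b_t+\sum_{s<t}A_{t,s}b_s$ and the positions of the markers of stage $t$.

After stage $L$, the invariant lets us fix some $g\in\mathcal C_L$ that lies in no $\mathcal F_t$.

**Every slot is controlled in every round.** Let $y$ be any allowed position of a slot with label $q$, and let $t\in[L]$. We claim that $y$ does not exceed the marker of any head of round $t$, and that
$$\|\psi_t(y)-\psi_t(ga_t(q))\|_t\le4^\ell+1.\tag{6}$$

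If the slot belongs to a cloud of level at most $t$, then $a_t(q)=q$, and the claim follows from Step 3.

Otherwise $y\in B(gp,r_{t+1})$ for some $p$ such that $(p,a_t(q))$ is close. For a cloud of higher level, or a free slot at $gq$, take $p=q$. For a free slot at $gp$ with $q=a_L(p)$, use
$$d_{U_{t-1}}(p,a_t(q))\le d_{U_{L-1}}(p,q)+\eta\le2\eta.$$
Now (H2) gives the claim about markers. Applying (H1) to all functionals that vanish on $E_t$ shows that the vector in (6) lies in $E_t$. By (5), we may also apply (H1) to any linear extensions of the coordinate functionals of $E_t$. This gives (6).

**Solving for all rounds at once.** Fix $R$. It remains to position the slots in the reservoirs. The reservoir of $e_{s,i}=(y,y')$ gets a parameter $x_{s,i}\in[-n_s,n_s]$. For $0\le j<2n_s$, its $j$-th slot is placed at
$$y+\operatorname{clip}(n_s+x_{s,i}-j)\,(y'-y).$$
These positions lie in the cloud and depend continuously on $x_{s,i}$. At most one of them is not an endpoint of the segment. So for $t\ge s$, by (5), the reservoir contributes
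$$n_s\big(\psi_t(y)+\psi_t(y')\big)+x_{s,i}\,\partial\psi_t(e_{s,i})$$
to the sum of $\psi_t$, up to an error of norm at most $2$ in $\|\cdot\|_t$. For $s<t$, the term containing $x_{s,i}$ vanishes by (4).

Let $X(x)$ be the resulting input, and define $\operatorname{err}_t(x)$ by
$$\sum_{y\in X(x)}\psi_t(y)=b_t+\sum_ix_{t,i}\,\partial\psi_t(e_{t,i})+\operatorname{err}_t(x).$$
It is continuous in $x$. The reservoirs of stages $1,\dots,t$ contribute at most $2mL$ to its norm. Every other slot contributes the vector in (6). That vector is zero unless the slot is of one of the following kinds:

- a marker, of which there are at most $mL$;
- a slot in a later reservoir, of which there are at most $2mLn_{t+1}$;
- a slot in a cloud of level above $t$, of which there are at most $3L^2Nmn_{t+1}$;
- a free slot, of which there are $N$.

Therefore
$$\|\operatorname{err}_t(x)\|_t\le2mL+7L^2Nmn_{t+1}(4^\ell+1)\le Kn_{t+1}=n_t.$$

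Consider the map that sends $x$ to the vector whose $(t,i)$ entry is minus the $i$-th coordinate of $\operatorname{err}_t(x)$. It is a continuous map from the box $\prod_{t,i}[-n_t,n_t]$ to itself. By Brouwer's theorem it has a fixed point $x$, and we put $X_R=X(x)$.

Then $\sum_{y\in X_R}\psi_t(y)=b_t$ for every $t$. By (4), the sum of $\phi_t$ over $X_R$ is the vector recorded in $z_t$. Each head of round $t$ selects its marker. By induction on $t$, the transcript of $X_R$ is $z_1,\dots,z_L$. This proves property 3. $\square$

### A.2.3 The extremal configurations

**Proof of Theorem 4.3.** Let $u_0,\dots,u_{L-1}$ be orthonormal. Given step sizes $\gamma_k$, take positive numbers $H_1,\dots,H_{L-1}$ with
$$H_k^2=(1-\gamma_k^2)H_{k-1}^2\qquad(2\le k\le L-1).\tag{7}$$
Put $p_1=0$, and for $1\le k\le L-1$ define
$$c_k=\sum_{1\le i<k}\gamma_{i+1}H_iu_i,\qquad p_{k+1}=c_k+H_ku_k.$$
Add the reflected point $p_{L+1}=c_{L-1}-H_{L-1}u_{L-1}$. By (7) and downward induction on $k$,
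$$\text{each }p_j\text{ with }j>k\text{ has profile }(c_k,H_k)\text{ over }\operatorname{span}(u_1,\dots,u_{k-1}).\tag{8}$$
In particular $|p_j|=H_1$ for $j\ge2$. Also $|p_L-p_{L+1}|=2H_{L-1}$.

*Radius.* Take
$$\gamma_k=\tan\theta\cot k\theta,\qquad H_k^2=\frac{\sin(k+1)\theta}{\cos^{2k+1}\theta\,\sin k\theta}.$$
Then (7) holds, because
$$1-\gamma_k^2=\frac{\sin(k+1)\theta\,\sin(k-1)\theta}{\cos^2\theta\,\sin^2k\theta}.$$
We have $H_1^2=2/\cos^2\theta$ and $H_{L-1}=\kappa_L$.

Let $o=\sum_{k=1}^{L-1}o_ku_k$ with $o_k=\tan\theta/(S_kH_k)$. Then
$$o_k^2=\frac{\tan\theta\,\sin\theta}{\sin k\theta\,\sin(k+1)\theta}=\gamma_k-\gamma_{k+1},$$
so $|o|^2=\gamma_1-\gamma_L=1$. By (1), $\gamma_{i+1}/S_i=1/S_i-1/S_{i+1}$. Hence, for $1\le k\le L-1$,
$$\langle p_{k+1},o\rangle=\tan\theta\Big(\sum_{1\le i<k}\frac{\gamma_{i+1}}{S_i}+\frac1{S_k}\Big)=\frac{\tan\theta}{S_1}=\frac{|p_{k+1}|^2}{2}.$$
So $p_1,\dots,p_L$ lie on the unit sphere around $o$, and their radius is at most $1$. Adding $p_{L+1}$ raises the radius to at least $\kappa_L$.

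*Diameter.* Take $\gamma_k=1/k$ and $H_k^2=(k+1)/(2k)$, which satisfy (7). Then $H_1=1$, and for $k+1<j\le L$,
$$|p_j-p_{k+1}|^2=(1-\gamma_{k+1})^2H_k^2+H_{k+1}^2=1.$$
So $p_1,\dots,p_L$ have diameter $1$. Adding $p_{L+1}$ raises the diameter to at least $2H_{L-1}=\beta_L$.

*Applying Theorem 4.2.* Let $(\mu,A)$ be $(\operatorname{rad},\kappa_L)$ or $(\operatorname{diam},\beta_L)$. In both cases $1\le H_1\le2$. Put $s=\delta/(48L)$ and $\eta=4s^2$, and define
$$\hat p_j=u_0/2+sp_j,\qquad P=\{\hat p_1,\dots,\hat p_{L+1}\},\qquad Q_t=\{\hat p_1,\dots,\hat p_t\}.$$
All points of $P$ have norm in $[1/2,1/2+\eta]$, which is the chain condition for $t=1$. For $t\ge2$ we have $U_{t-1}=\operatorname{span}(u_0,\dots,u_{t-2})$. By (8), every $\hat p_j$ with $j\ge t$ has the same profile as $\hat p_t$ over this subspace. So the $Q_t$ form an $\eta$-profile chain.

Here $N=L+1$ and $\ell=O((L/\delta)^8\log(mL))$. For large $C$, Theorem 4.2 applies and gives two inputs $X_{Q_L}$ and $X_P$ of the stated size with the same output. Since $3L\eta=s\delta/4$, both lie in $\mathbb B^d$. Both have radius at least $s/2$, and
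$$\mu(X_{Q_L})\le s(1+\delta/2),\qquad\mu(X_P)\ge sA.$$
As $A\le2$, we have $(A-\delta)(1+\delta/2)<A$. So the common output cannot have ratio $A-\delta$ on both inputs. $\square$

If the output of the network is continuous in its input, as it is for a ReLU Sumformer, a small perturbation makes the points of the failing input distinct.

**Proof of Corollary 4.4.** Let $P=\{\pm e_i/2:i\le d\}$ and $Q_t=\{\pm e_i/2:i\le t\}$, where the $e_i$ are the standard basis vectors. This is an $\eta$-profile chain for every $\eta$. Put $\rho=1/(16A^2)$ and $\eta=\rho/(3L)$. For large $C$, Theorem 4.2 applies and $L\le d/2$.

By symmetry and uniqueness, the minimum enclosing ellipsoid of $P$ is the ball of radius $1/2$. So $\operatorname{ell}(X_P)\ge1/2$. The points of $X_{Q_L}$ lie in $\mathbb B^d$, within distance $\rho$ of an $L$-dimensional subspace. They are therefore contained in an ellipsoid with $L$ semi-axes of length $\sqrt2$ and $d-L$ semi-axes of length $\sqrt2\rho$. Hence $\operatorname{ell}(X_{Q_L})\le\sqrt{2\rho}<1/(2A)$. The two inputs have the same output, so the network fails on one of them. $\square$

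## A.3 Proofs from Section 5

**Proof of Theorem 5.1.** Algorithm 2 returns an $\eta$-profile chain. Indeed, given $p\in P$, choose $y\in\Omega$ within $\eta/2$ of $\tau_U(p)$. Then $\tau_U(q_y)$ is also within $\eta/2$ of $y$, so $d_U(p,q_y)\le\eta$.

Let $P$ and $P'$ have at most $2^{cd}$ points each, and suppose they produce the same chain. That chain is also an $\eta$-profile chain for $P\cup P'$. It remains one after all points are scaled by $1-\rho$, where $\rho=3L\eta=\delta/4$.

Apply Theorem 4.2 to the scaled sets and the given network, with $c=\eta^4/400$. We have $N\le2^{cd+1}$ and $m\le2^{cd}$, so $\ell\le d/2$ for large $d$. Also $\dim U_L\le|Q_L|$, which is bounded in terms of $L$ and $\delta$. The dimension condition therefore holds for $d\ge d_0$.

For each $R\in\{P,P',Q_L\}$, we obtain an input in $\mathbb B^d$ within Hausdorff distance $2\rho$ of $gR$. The three inputs have a common output $v$. Since $f$ is invariant and 1-Lipschitz,
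$$|f(R)-v|\le\varepsilon+2\rho=\varepsilon+\delta/2\qquad\text{for each such }R.$$
This gives $|f(P)-f(Q_L)|\le2\varepsilon+\delta$, and also $|f(P)-f(P')|\le2\varepsilon+\delta$.

Finally, for a given chain, consider the values of $f$ on all sets of at most $2^{cd}$ points that produce it. Let $\operatorname{Dec}_f$ return the midpoint of their infimum and supremum. By the last inequality, its error is at most $\varepsilon+\delta/2$. $\square$
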